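# On Superlinear Convergence of Secant Methods That Use Only the Direction of the Residual

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a system $F(x)=0$ in $n\ge2$ unknowns when only the direction $F(x)/\|F(x)\|$ can be evaluated. We construct rank-one secant methods that nevertheless converge locally and Q-superlinearly in exact arithmetic. They apply to every zero of finite multiplicity of a smooth map, given a bound on the multiplicity and generic sampling vectors. They also apply to zeros, possibly nonsmooth, with a nondegenerate homogeneous approximation. For bounded multiplicity and $n\to\infty$, a variant attains the order $n^{(1-o(1))/n}$ per evaluation. No method can guarantee an order above $n^{1/(n-1)}$, even with full function values at simple zeros.

*AMS* 2020 *Mathematics Subject Classification.* 65H10, 41A25, 65Y20.

*Key words and phrases.* Secant methods, superlinear convergence, scale invariance, multiple zeros, optimal order.

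## §1. Introduction

Let $x_*$ be an isolated solution of the square system

$$F(x)=0,\qquad x\in\mathbb R^n. \tag{1.1}$$

A secant method approaches $x_*$ by the steps $s_k=-B_k^{-1}F(x_k)$, and corrects $B_k$ so that $B_{k+1}s_k=F(x_{k+1})-F(x_k)$. Broyden, Dennis and Moré [5] proved local superlinear convergence for a large class of such methods when $F'(x_*)$ is nonsingular. Ogasawara [17] showed that their norm inequality on the scale vector of the update can be replaced by a bound on an angle, in which lengths play no part.

This suggests a similar question about the data. Is superlinear convergence still possible if the length of the residual is never revealed, so that a method sees only

$$u(x)=F(x)/\|F(x)\|\,?$$

Such a method is unaffected when $F$ is multiplied by an arbitrary positive function. In minimization, it is unaffected by a transformation of the objective with positive derivative. Invariance of this kind was already sought by Spedicato [19]. Moreover, when an objective only represents an ordering of points, the direction of its gradient is meaningful but the length is not; see Scheinberg and Xiong [18].

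The guarantees known to us for methods using directions alone are sublinear or linear, as for normalized gradient and cutting-plane methods [16, 18]. For $n=1$ a direction is just a sign, and only linear convergence is possible.

Singular zeros are a second obstacle, even when full values are available. At the simplest singular zeros, Broyden's method converges from suitable starting data only linearly, with ratio $(\sqrt5-1)/2$; see Decker and Kelley [8] and Mannel [15]. Superlinear convergence has been restored by accelerated Newton steps under nondegeneracy conditions [13], by a homotopy endgame in corank one [12], and by deflation for general multiple zeros of analytic systems [10, 14]. These methods use derivatives, and deflation also determines numerical ranks.

We show that, for $n\ge2$, directions suffice for Q-superlinear convergence at two kinds of zeros.

- **Zeros of finite multiplicity of a $C^\infty$ map.** The method needs an upper bound on the multiplicity, and almost every choice of its sampling vectors works. It uses no derivatives and makes no rank decisions.
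- **Zeros near which $u$ has a Hölder-accurate homogeneous approximation, nondegenerate along two given rays.** The method needs a lower bound on the Hölder exponent. This class contains the regular zeros treated in [5, 17] and many nonsmooth zeros.

For bounded multiplicity we also attain the order $n^{(1-o(1))/n}$ per evaluation as $n\to\infty$. This is asymptotically the best that can be guaranteed at simple zeros with full values. Thus neither the singularity nor the loss of the lengths affects the leading term of the efficiency. All convergence results are local and assume exact arithmetic, and each method is given a sufficiently small bound on its initial error.

The idea is to sample $u$ around the current point at two radii, $R$ and $2R$. Suitably processed, the two samples nearly agree when their center is $x_*$. Their difference is approximately a linear function of the error, and we apply the secant update to this difference. For linear $F$, recovering $x_*$ from directions is the classical problem of camera resection [11].

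Section 2 collects the notation and assumptions. Section 3 shows how to process the samples. In Section 4 we prove Q-superlinear convergence, and in Section 5 we study the order per evaluation.

## §2. Notation, Basic Properties and Assumptions

We assume $n\ge2$. The symbol $\|\cdot\|$ stands for a Euclidean norm or the corresponding operator norm. Put $[a]=a/\|a\|$ for $a\ne0$, and $[0]=0$. An *evaluation* of the direction returns $u(x)=[F(x)]$. We have

$$\|[a]-[b]\|\le 2\|a-b\|/\|b\|\qquad(b\ne0). \tag{2.1}$$

For $X$ of full column rank, $X^\dagger=(X^\top X)^{-1}X^\top$ depends smoothly on $X$.

Positive constants $c$, $C$, and those implied by $O(\cdot)$, may depend on the problem and on the fixed parameters of a method. They do not depend on a radius or an iteration index. The word "small" refers to a threshold of the same kind.

The rank-one secant correction with scale $v$ is

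$$\Delta_1(s,y,v,B)=\frac{(y-Bs)v^\top}{v^\top s}.$$

We allow any rule for the scales $v_k$ that satisfies the *scale condition* of [17].

**(SC)** There are a nonsingular $M$ and constants $K_{\rm s}\ge0$, $q\in(0,1]$ such that the sine of the angle between $Mv_k$ and $M^{-\top}s_k$ is at most $K_{\rm s}\sigma_k^q$ whenever $s_k\neq0$ and $\sigma_k=\max\{\|x_k-x_*\|,\|x_{k+1}-x_*\|\}$ is small.

Broyden's choice $v_k=s_k$ is an example. Write $\|X\|_{M,I}=\|XM^\top\|_{\rm F}$. The following bounded deterioration property is a consequence of [17, Lemma 3(b)] with $N=I$ and $\rho=1$.

**Lemma 1.** *Suppose that the sine of the angle between the nonzero vectors $Mv$ and $M^{-\top}s$ is at most $\beta\le1/2$, and that $\|B-A\|_{M,I}\le1$. Then $B_+=B+\Delta_1(s,y,v,B)$ is well-defined and*

$$\|B_+-A\|_{M,I}\le\|B-A\|_{M,I}+2\beta+2\|M\|\frac{\|y-As\|}{\|s\|}-\frac{\|(B-A)s\|^2}{2\|M^{-1}\|^2\|s\|^2}.$$

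The map $F$ is defined near $x_*$, and $F(x_*)=0$. We consider two alternative assumptions, neither of which requires $F$ to be continuous. The first is the *multiplicity condition*.

**(MC)** $F=\tau G$, where $\tau$ is any positive function and $G$ is $C^\infty$. The ideal $\mathcal I$ generated by the Taylor series of $G_1(x_*+\xi),\dots,G_n(x_*+\xi)$ satisfies $\dim\mathbb R[[\xi]]/\mathcal I\le\mu$ for a given integer $\mu$.

This dimension is the multiplicity of the zero. For analytic $G$ it is finite exactly when $x_*$ is isolated among the complex zeros; see [1].

The powers of the maximal ideal of $\mathbb R[[\xi]]/\mathcal I$ decrease strictly until they vanish. Hence $\mathcal I$ contains all monomials of degree $\mu$. Truncating the multipliers and using $G(x_*)=0$, we obtain polynomials $a_{ij}$ of degree less than $\mu$ such that

$$\sum_{i}a_{ij}(\xi)G_i(x_*+\xi)=\xi_j^\mu+O(\|\xi\|^{\mu+1}),\qquad j=1,\dots,n. \tag{2.2}$$

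In particular,

$$\|G(x_*+\xi)\|\ge c\|\xi\|^\mu\quad\text{for small }\xi. \tag{2.3}$$

Reducing modulo all terms of degree at least two shows also that $\operatorname{rank}G'(x_*)>n-\mu$.

The second assumption is the *cone condition*. It is an angle bound like (SC), imposed on the residual itself.

**(CC)** There are $K\ge0$, $p\in(0,1]$ and a map $U$ from $\mathbb R^n\setminus\{0\}$ to the unit sphere, with $U(t\xi)=U(\xi)$ for $t>0$, such that

$$\|u(x_*+\xi)-U(\xi)\|\le K\|\xi\|^p\quad\text{for small }\xi\ne0.$$

At two given linearly independent unit vectors $w_1,w_2$, the derivatives $L_i=U'(w_i)$ exist and have rank $n-1$.

We write **(CC+)** if, in addition, $\|U(w_i+z)-U(w_i)-L_iz\|\le K\|z\|^{1+p}$ for small $z$. Since $U$ is constant on rays,

$$\ker L_i=\mathbb Rw_i. \tag{2.4}$$

Under either (MC) or (CC), the zero $x_*$ is isolated.

**Example.** Let $F=\tau G$ with $\tau>0$ and $G(x_*+\xi)=H(\xi)+O(\|\xi\|^{1+p})$, where $H$ is bi-Lipschitz and positively homogeneous of degree one. By (2.1) we may take $U=[H]$. Wherever $H'$ exists it is nonsingular, and then $U'=(I-UU^\top)H'/\|H\|$ has rank $n-1$. By Rademacher's theorem, (CC) holds for almost every pair $w_1,w_2$.

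If $H$ is linear, as under the assumptions of [5, 17], then (CC+) holds for every independent pair.

## §3. Probes for the Position of a Zero

Fix vectors $w_1,\dots,w_m$. A *probe* is a function $\Phi(x,R)$, with values in a Euclidean space, that is computed from $R$ and the directions $u(x+Rw_j)$. We need probes that satisfy the following *probe condition*.

**(PC)** There are $K\ge0$, $p\in(0,1]$, a vector $\phi_0$, an injective linear map $L$, and a nondecreasing function $\omega$ with $\omega(t)\to0$ as $t\to0$, such that

$$\|\Phi(x_*+Rz,R)-\phi_0-Lz\|\le\omega(\|z\|)\|z\|+KR^p \tag{3.1}$$

for all small $z$ and all small $R>0$.

We call the probe *Hölder* if we can take $\omega(t)=Kt^p$. Of the quantities in (PC), our methods use only $p$.

**Lemma 2.** *Under* (CC)*, the probe $\Phi(x,R)=(u(x+Rw_1),u(x+Rw_2))$ satisfies* (PC) *with the same $p$. Under* (CC+) *it is Hölder.*

*Proof.* We have $u(x_*+R(z+w_i))=U(w_i+z)+O(R^p)$. This gives (3.1) with $Lz=(L_1z,L_2z)$, and $L$ is injective by (2.4). □

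This probe can fail at a multiple zero. For $G(\xi)=(\xi_2,\ \xi_1\xi_2+\xi_1^3)$, the direction tends to $(\pm1,0)$ along almost every ray, and this limit says nothing about $\xi_1$. The missing information is contained in the combination $G_2-\xi_1G_1$.

We therefore consider polynomial combinations of the components, as in a Macaulay matrix [6]. We then pass to their lowest-order terms, as in the least space of de Boor and Ron [7].

For the rest of this section, assume (MC), let $x_*=0$, and put

$$m=n\binom{n+\mu-1}{n}+n. \tag{3.2}$$

Let $d$ be the lowest degree in the Taylor series of $G$, let $H$ be the homogeneous part of that degree, and let $h=\|H\|$. By (2.2), $1\le d\le\mu$.

Let $\mathcal A$ be the space of $n$-tuples of polynomials of degree less than $\mu$. Its dimension is $m-n$. The subspaces $\mathcal A_j=\{a\in\mathcal A: a^\top G=O(\|\xi\|^j)\}$ form a chain

$$\mathcal A=\mathcal A_d\supset\mathcal A_{d+1}\supset\dots\supset\mathcal A_{d+\mu}.$$

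For each $d\le j<d+\mu$, take a basis of a complement of $\mathcal A_{j+1}$ in $\mathcal A_j$. Call all these elements $a_1,\dots,a_k$, and complete them by a basis $a_{k+1},\dots,a_{m-n}$ of $\mathcal A_{d+\mu}$. For $i\le k$,

$$a_i^\top G=f_i+O(\|\xi\|^{d_i+1}),\qquad d\le d_i\le d+\mu-1, \tag{3.3}$$

where $f_i$ is a homogeneous polynomial of degree $d_i$.

By construction the $f_i$ are linearly independent, and their span $W$ contains no nonzero constant. Since $d\le\mu\le d+\mu-1$, (2.2) shows that $\xi_1^\mu,\dots,\xi_n^\mu\in W$. On the set where $h>0$, define

$$\psi=(f_1,\dots,f_k)^\top/h.$$

**Lemma 3.** *Almost every $(w_1,\dots,w_m)\in(\mathbb R^n)^m$ has the following properties.*

(a) *All $h(w_j)$ are positive, and $\psi(w_1),\dots,\psi(w_k)$ are linearly independent.*

(b) *If $b\in\mathbb R^n$ and $T\in\mathbb R^{k\times k}$ satisfy $\psi'(w_j)b=T\psi(w_j)$ for all $j$, then $b=0$.*

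*Proof.* We first show that the identity $\psi'(\xi)b\equiv T\psi(\xi)$ forces $(b,T)=0$. Let $\partial_b$ denote differentiation along $b$, and put $\lambda=\partial_b(h^2)/(2h^2)$. The identity implies

$$\partial_bf-\lambda f\in W\qquad\text{for all } f\in W.$$

Hence $\lambda\xi_1^\mu$ and $\lambda\xi_2^\mu$ are polynomials. Since $\xi_1^\mu$ and $\xi_2^\mu$ are coprime, the rational function $\lambda$ is a polynomial. (Here we use $n\ge2$.) It is also homogeneous of degree $-1$, so $\lambda=0$.

Thus $\partial_bW\subset W$, and $W$ contains each constant $\partial_b^\mu\xi_i^\mu=\mu!\,b_i^\mu$. Therefore $b=0$, and then $T=0$ by the independence of the $f_i$.

Now choose the points in succession. A nonzero polynomial vanishes only on a null set, so the independence of the $f_i$ gives (a) almost everywhere. The equations in (b) for $j\le k$ then determine $T$ as a linear function of $b$, and their solution space has dimension $n$.

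For any $(b,T)\ne0$, the function $h^3(\psi'b-T\psi)$ is a nonzero polynomial map. Hence each further point, chosen outside a null set, lowers the dimension of the solution space as long as that dimension is positive. Since $k+n\le m$, and since (a) and (b) define an open set, Fubini's theorem completes the proof. □

A method knows neither $d$ nor $W$. The next theorem shows that one regularized inverse extracts the required information without this knowledge. The separation of scales in its proof is akin to that in the flat limit of kernel matrices [2].

**Theorem 1.** *Assume* (MC)*, and let $m$ be given by* (3.2)*. With $u_j=u(x+Rw_j)$, define the $m\times m$ matrices*

$$\Gamma_{jl}=(1+R^2w_j^\top w_l)^{\mu-1}\,u_j^\top u_l,\qquad \Phi(x,R)=(I+R^{1-2\mu}\Gamma)^{-1}. \tag{3.4}$$

*For almost every $(w_1,\dots,w_m)$, $\Phi$ is a Hölder probe satisfying* (PC) *with $p=1/2$, in the Frobenius norm. Inequality* (3.1) *remains valid, with uniform constants, if each $u_j$ is perturbed by a vector of norm at most $R^\mu$.*

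*Proof.* Take the points of Lemma 3, and let $x=Rz$ with $R$ and $z$ small. By the multinomial theorem, there are $c_\alpha>0$ such that

$$(1+R^2w_j^\top w_l)^{\mu-1}=\sum_{|\alpha|<\mu}c_\alpha^2(Rw_j)^\alpha(Rw_l)^\alpha.$$

Consider the basis of $\mathcal A$ formed by the tuples whose only nonzero entry is $c_\alpha(\xi-x)^\alpha$. Then $\Gamma=YY^\top$, where $Y$ has the columns $(a(x+Rw_j)^\top u_j)_{j=1}^m$ and $a$ runs through this basis. Let $S$ be the matrix that expresses $a_1,\dots,a_{m-n}$ in this basis. Both $S$ and $S^{-1}$ are bounded for bounded $x$.

We have $\|G(x+Rw_j)\|=R^d(h(z+w_j)+O(R))$. By (3.3), therefore,

$$a_i(x+Rw_j)^\top u_j=\begin{cases}R^{d_i-d}\,(\psi_i(z+w_j)+O(R)),& i\le k,\\ O(R^\mu),& i>k.\end{cases}$$

Since $d_i-d+1\le\mu$, these relations survive the allowed perturbations of the $u_j$. Let $Z(z)$ be the matrix with rows $\psi(z+w_j)^\top$. Then

$$YS=(Y_1D,\ Y_2),\qquad Y_1=Z(z)+O(R),\qquad Y_2=O(R^\mu),$$

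where $D=\operatorname{diag}(R^{d_i-d})$ and $\|D^{-1}\|\le R^{1-\mu}$. By Lemma 3(a), $Y_1$ has full column rank and $Y_1^\dagger$ is bounded.

Put $\Pi=Y_1Y_1^\dagger$ and $X=R^{1/2-\mu}Y$. Then $\Phi=(I+XX^\top)^{-1}$, and the singular value decomposition gives $\|\Phi X\|\le1/2$. Consequently

$$\|\Phi\Pi\|\le C\|\Phi Y_1\|\le CR^{\mu-1/2}\|D^{-1}\|\le CR^{1/2}.$$

On the other hand,

$$(I-\Pi)X=R^{1/2-\mu}(0,\ (I-\Pi)Y_2)S^{-1}=O(R^{1/2}),$$

so $(I-\Phi)(I-\Pi)=\Phi XX^\top(I-\Pi)=O(R^{1/2})$. Since $\Phi-(I-\Pi)=\Phi\Pi-(I-\Phi)(I-\Pi)$, we obtain

$$\Phi(Rz,R)=\phi(z)+O(R^{1/2}),\qquad \phi(z)=I-Z(z)Z(z)^\dagger.$$

The function $\phi$ is smooth near $0$. This proves (3.1), in its Hölder form, with $L=\phi'(0)$.

Finally, suppose that $Lb=0$. Differentiating $\phi(z)Z(z)=0$ along $b$ gives $\phi(0)\,\partial_bZ(0)=0$. Hence $\partial_bZ(0)=Z(0)T^\top$ for some $T$, and Lemma 3(b) yields $b=0$. □

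**Remark 1.** The probe (3.4) depends on $F$ only through the cosines of the angles between residual vectors.

## §4. Superlinear Convergence of Direction-only Secant Methods

Let $\Phi$ satisfy (3.1), and put $\eta=p/4$. We eliminate the unknown vector $\phi_0$ by taking differences. For a unit vector $a$, define

$$\begin{aligned}\Psi(x,R)&=2R\,(\Phi(x,R)-\Phi(x,2R)),\\ D_a\Phi(x,R)&=R^{-\eta}(\Phi(x+R^{1+\eta}a,R)-\Phi(x,R)).\end{aligned}$$

We regard the values of $\Phi$ as column vectors. Let $\Lambda(x,R)$ be the matrix whose columns are the $D_a\Phi(x,R)$ for the $n$ coordinate vectors $a$. The next lemma does not require $L$ to be injective.

**Lemma 4.** *Let $R$ be small, and let $e=x-x_*$ satisfy $\|e\|\le2R^{1+\eta}$. Then*

(a) $\ \|\Psi(x,R)-Le\|\le3\omega(3R^\eta)\|e\|+6KR^{1+4\eta}$,

(b) $\ \|D_a\Phi(x,R)-La\|\le5\omega(3R^\eta)+2KR^{3\eta}$.

*Proof.* For (a), apply (3.1) with radius $R$ and $z=e/R$, and with radius $2R$ and $z=e/(2R)$. Subtract, and multiply by $2R$. For (b), apply (3.1) with radius $R$ to $e/R$ and to $e/R+R^\eta a$, whose norms are at most $2R^\eta$ and $3R^\eta$. □

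Thus $\Psi$ can serve as a residual, provided that $R$ is neither too small nor too large for the current error. The following algorithm adjusts $R$ by a computable test.

**Algorithm 1.** Choose $x_0$, a radius $R=R_0$, and a restart period $\ell\in\{1,2,\dots,\infty\}$. For $k=0,1,\dots$:

1. If $u(x_k)=0$, stop. While $\|\Psi(x_k,R)\|<R^{1+3\eta}$, replace $R$ by $R^{1+\eta}$. Then set $\Psi_k=\Psi(x_k,R)$.
2. If $k=0$, or if $\ell$ is finite and divides $k$, set $N=\Lambda(x_k,R)^\dagger$ and $B_k=I$. Otherwise set $y_{k-1}=N(\Psi_k-\Psi_{k-1})$ and
$$B_k=B_{k-1}+\Delta_1(s_{k-1},y_{k-1},v_{k-1},B_{k-1}).$$
3. Set $s_k=-B_k^{-1}N\Psi_k$ and $x_{k+1}=x_k+s_k$.

**Theorem 2.** *Let the scales satisfy* (SC)*, and suppose that one of the following holds.*

(i) *$F$ satisfies* (MC)*, and $\Phi$ is the probe of Theorem* 1 *with sampling vectors outside its exceptional null set.*

(ii) *$F$ satisfies* (CC+)*, and $\Phi$ is the probe of Lemma* 2.

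(iii) *$F$ satisfies* (CC)*, $\Phi$ is the probe of Lemma* 2*, and $\ell<\infty$.*

*Then, for every small $R_0$ and every $x_0$ with $\|x_0-x_*\|\le R_0^{1+\eta}$, Algorithm* 1 *is well-defined. It either stops at $x_*$ or converges Q-superlinearly to $x_*$. If $x_k\ne x_*$, the total number of reductions of $R$ in iterations $0,\dots,k$ is at most*

$$\frac{\ln\ln(1/\|x_k-x_*\|)}{\ln(1+\eta)}. \tag{4.1}$$

*Proof.* In each case (PC) holds, and either the probe is Hölder or $\ell$ is finite. Put $e_k=x_k-x_*$ and

$$\nu(t)=\omega(3t^{\eta/2})+t^{\eta/2}+t^q,\qquad \Sigma(t)=\sum_{0\le i<\ell}\nu(2^{-i}t).$$

In each case, $\Sigma(t)\to0$ as $t\to0$.

Suppose that Step 1 is entered with

$$0<\|e_k\|\le R^{1+\eta}. \tag{4.2}$$

Since $L$ is injective, Lemma 4(a) gives

$$c\|e_k\|-6KR^{1+4\eta}\le\|\Psi(x_k,R)\|\le C\|e_k\|+6KR^{1+4\eta}.$$

If the test calls for a reduction, then $\|e_k\|\le CR^{1+3\eta}\le R^{(1+\eta)^2}$. So (4.2) persists with the new radius. As $e_k\ne0$, the loop must end.

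At its end, $R^{1+3\eta}\le C\|e_k\|$. Since $1+3\eta<2$, this implies $R\le\|e_k\|^{1/2}$. Lemma 4 now yields

$$\|\Psi_k-Le_k\|\le C\nu(\|e_k\|)\|e_k\|,\qquad\|\Lambda(x_k,R)-L\|\le C\nu(\|e_k\|). \tag{4.3}$$

Consider the iterations from a restart index $j$ up to the next restart, if there is one. By (4.3), $N$ exists, $\|N\|\le C$, and $A=NL$ satisfies $\|A-I\|\le C\nu(\|e_j\|)$. Put $b_k=\|B_k-A\|_{M,I}$, so that $b_j\le C\nu(\|e_j\|)$. Step 3 gives

$$B_ke_{k+1}=(B_k-A)e_k-N(\Psi_k-Le_k).$$

Hence there is a constant $\delta\in(0,1]$ such that, for small $R_0$, the inequality $b_k\le\delta$ implies $\|B_k^{-1}\|\le2$ and

$$\|e_{k+1}\|\le C(b_k+\nu(\|e_k\|))\|e_k\|\le\tfrac12\|e_k\|. \tag{4.4}$$

In that case $\frac12\|e_k\|\le\|s_k\|\le\frac32\|e_k\|$, and (4.2) holds for $k+1$ unless $x_{k+1}=x_*$. If an update follows, (4.3) gives $\|y_k-As_k\|\le C\nu(\|e_k\|)\|s_k\|$. Lemma 1 and (SC) then give

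$$b_{k+1}\le b_k+C\nu(\|e_k\|)-c\,\theta_k^2,\qquad\theta_k=\frac{\|(B_k-A)s_k\|}{\|s_k\|}. \tag{4.5}$$

By induction, $b_k\le C\Sigma(\|e_j\|)\le\delta$ until the next restart, provided that $R_0$ is small. Since the errors decrease, the same threshold for $R_0$ serves at every restart. The algorithm is therefore well-defined, and (4.4) holds throughout.

Suppose that it does not stop. If $\ell<\infty$, then $b_k\to0$, and (4.4) gives Q-superlinear convergence. If $\ell=\infty$, summing (4.5) gives $\theta_k\to0$, which is the Dennis–Moré condition [9]. From

$$Ae_{k+1}=-(B_k-A)s_k-N(\Psi_k-Le_k)$$

we get $\|e_{k+1}\|/\|e_k\|\le C(\theta_k+\nu(\|e_k\|))\to0$.

Finally, after $i$ reductions, (4.2) gives $\|e_k\|\le R_0^{(1+\eta)^i}$. For $R_0\le1/3$ this proves (4.1). □

**Remark 2.** An iteration without a restart costs $2m+1$ evaluations, plus $2m$ for each reduction. In cases (ii) and (iii) these numbers are five and four. By (4.1), many reductions can occur only if the error is already doubly exponentially small. The convergence is therefore also R-superlinear in the number of evaluations.

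**Remark 3.** The assumption $n\ge2$ is necessary. For $F(x)=x-x_*$ on the line, a deterministic method has at most $3^t$ possible outputs after $t$ evaluations of the sign. By the Borel–Cantelli lemma, its error eventually exceeds $4^{-t}$ for almost every $x_*$.

Nor can finite multiplicity be weakened to isolation among the real zeros. The map $(\|x-x_*\|^2,0,\dots,0)$ has a constant direction away from $x_*$.

## §5. Order of Convergence per Evaluation

Let $\hat x_t$ be the approximation that a method holds after $t$ evaluations. We say that a run has *order at least $\rho$ per evaluation* if $\|\hat x_t-x_*\|\le\exp(-c\rho^t)$ for some $c>0$ and all large $t$.

The methods of this section carry an error bound $r<1$ along with the iterate. If each cycle costs at most $T$ evaluations and replaces $r$ by $r^\kappa$, the order is at least $\kappa^{1/T}$.

Suppose that (3.1) holds in its Hölder form. For small $r$, put

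$$R=r^{1/(1+\eta)},\qquad\gamma=p^2/10.$$

Since $R^{3\eta}\le R^{\eta p}\le r^{2\gamma}$, Lemma 4 gives, for $\|e\|\le2r$,

$$\|\Psi(x,R)-Le\|\le Cr^{1+2\gamma},\qquad\|D_a\Phi(x,R)-La\|\le Cr^{2\gamma}. \tag{5.1}$$

If $L$ is injective and $\|e\|\le r$, the point $x_+=x-\Lambda(x,R)^\dagger\Psi(x,R)$ therefore satisfies

$$\|x_+-x_*\|=\|\Lambda^\dagger((\Lambda-L)e-(\Psi-Le))\|\le Cr^{1+2\gamma}. \tag{5.2}$$

This step costs $(n+2)m$ evaluations. Under (MC) or (CC+), repeating it reaches accuracy $\varepsilon$ with $O(\ln\ln(1/\varepsilon))$ evaluations, for every $n\ge2$.

To obtain the best dependence on $n$, we reuse difference quotients over many steps, as in the Shamanskii-type methods analyzed by Brent [3].

Assume (CC+), and let $\Psi_i$ be formed from $\Phi_i(x,R)=u(x+Rw_i)$. Let the columns of $V$ be an orthonormal basis of $w_1^\perp$. By (2.4), we may define

$$N_1^*=V(L_1V)^\dagger,\qquad N_2^*=w_1(L_2w_1)^\dagger,$$

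and these matrices satisfy

$$I-N_1^*L_1=w_1w_1^\top,\qquad(I-N_2^*L_2)w_1=0. \tag{5.3}$$

A *calibration* at $(x,r)$ computes $N_1,N_2$ by the same formulas, with each required vector $L_ia$ replaced by $D_a\Phi_i(x,R)$. It costs $n+2$ evaluations. A *sweep* at $(x,r)$ costs four evaluations and computes

$$\tilde x=x-N_1\Psi_1(x,R),\qquad x_+=\tilde x-N_2\Psi_2(\tilde x,R).$$

**Lemma 5.** *Assume* (CC+)*, let $C_0>0$, and let $\bar r$ be small.*

(a) *If $\|x-x_*\|\le\bar r$, a calibration at $(x,\bar r)$ gives $\|N_i-N_i^*\|\le C\bar r^{2\gamma}$.*

(b) *If $\|N_i-N_i^*\|\le C_0\bar r^{2\gamma}$ and $\|x-x_*\|\le r\le\bar r$, a sweep at $(x,r)$ gives $\|x_+-x_*\|\le\bar r^{\gamma}r$.*

*The constant $C$ and the threshold for $\bar r$ depend only on $n$, on the constants and neighborhoods in* (CC+)*, and on bounds for $\|L_i\|$ and $\|N_i^*\|$. The threshold depends also on $C_0$.*

*Proof.* Part (a) follows from (5.1). For (b), (5.1) and (5.3) give

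$$\tilde x-x_*=w_1w_1^\top(x-x_*)+O(\bar r^{2\gamma}r).$$

Thus $\|\tilde x-x_*\|\le2r$, and (5.1) applies again. Using (5.3) once more,

$$x_+-x_*=(I-N_2^*L_2)(\tilde x-x_*)+O(\bar r^{2\gamma}r)=O(\bar r^{2\gamma}r).$$

For small $\bar r$ the claim follows. □

**Theorem 3.** *Assume* (CC+)*, and let a small bound on the initial error be given. Cycles of one calibration and $\ell=\lceil n/\ln n\rceil$ sweeps converge to $x_*$ with order at least*

$$(1+p^2\ell/10)^{1/(n+2+4\ell)}$$

*per evaluation. For fixed $p$ this number is $n^{(1-o(1))/n}$ as $n\to\infty$.*

*Proof.* By Lemma 5, each sweep multiplies the error bound by $\bar r^\gamma$, where $\bar r$ is the bound at the start of the cycle. A cycle thus replaces $\bar r$ by $\bar r^{1+\gamma\ell}$. □

At a multiple zero, we use sweeps for the regular equations and apply Theorem 1 only to a system of size $\mu$. This is a Lyapunov–Schmidt reduction, and it can be carried out from directions alone.

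**Theorem 4.** *For each $\mu\ge2$ there is a constant $C_\mu$, depending only on $\mu$, with the following property. For $n\ge\mu+2$, there is a method that evaluates only directions and, for every $F$ satisfying* (MC)*, converges to $x_*$ with order at least*

$$\exp\!\left(\frac{\ln n-\ln\ln n}{n(1+C_\mu/\ln n)}\right)=n^{(1-o(1))/n}$$

*per evaluation. This holds for almost every choice of two parameter matrices and then almost every choice of sampling vectors in the unit ball, provided that a small bound on the initial error is given.*

*Proof.* Since $\operatorname{rank}G'(x_*)>n-\mu$, the leading block of order $n-\mu$ of $S_2G'(x_*)S_1$ is nonsingular for almost all nonsingular $S_1,S_2$. Replace $G(x)$ by $S_2G(S_1x)$, whose direction is $[S_2u(S_1x)]$.

Split $x=(y,z)$ and $G=(G^1,G^2)$ into blocks of sizes $n-\mu$ and $\mu$. One evaluation of $u$ supplies both $[G^1]$ and $[G^2]$.

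By the implicit function theorem, $G^1(y,z)=0$ has a smooth solution $y=\chi(z)$ near $x_*=(y_*,z_*)$. Put $g(z)=G^2(\chi(z),z)$. Taking $(G^1,z)$ as local coordinates shows that $g$ has the same multiplicity as $G$. Thus Theorem 1 and (2.3) apply to $g$, in dimension $\mu\ge2$, with $m$ depending only on $\mu$.

For each $z$ near $z_*$, the *inner problem* $G^1(\cdot,z)=0$ has the regular zero $\chi(z)$, in dimension $n-\mu\ge2$. Take the first two coordinate vectors as its rays. It then satisfies (CC+) with $p=1$, uniformly in $z$, and its matrices $N_i^*(z)$ are smooth in $z$.

We describe a cycle that starts from a point with $\|x-x_*\|\le r_0$. First calibrate the inner problem at this point, with $\bar r=r_0^{1/2}$. By Lemma 5(a) and the smoothness of $N_i^*$,

$$\|N_i-N_i^*(z')\|\le C\bar r^{1/5}\qquad\text{whenever }\|z'-z_*\|\le3r_0^{8/9}.$$

For all these $z'$, Lemma 5(b) shows that a sweep multiplies any inner error bound not exceeding $\bar r$ by $\bar r^{1/10}=r_0^{1/20}$.

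Put $\kappa=41/40$ and $r_i=r_0^{\kappa^i}$. Step $i=0,1,\dots$ of the cycle begins at a point $(y,z)$ with error at most $r=r_i$. It applies the step (5.2) to $g$, using the probe (3.4). Here $p=1/2$, $R=r^{8/9}$ and $2\gamma=1/20$. The step needs $[g(z')]$, to accuracy $R^\mu$, at $(\mu+2)m$ points $z'$, all of which satisfy

$$cR\le\|z'-z_*\|\le3R.$$

For each such point, $\|y-\chi(z')\|\le CR\le r^{1/2}\le\bar r$. Starting from $y$, perform $\lceil40\mu\kappa^i\rceil$ sweeps. They produce $y'$ with $\|y'-\chi(z')\|\le r^{2\mu}$. By (2.1) and (2.3),

$$\|[G^2(y',z')]-[g(z')]\|\le Cr^{2\mu}R^{-\mu}=CR^{5\mu/4}\le R^\mu.$$

One more evaluation therefore supplies the direction within the tolerance of Theorem 1.

By (5.2), we obtain $z_+$ with $\|z_+-z_*\|\le Cr^{21/20}$. The same number of sweeps gives $y_+$ with $\|y_+-\chi(z_+)\|\le r^{2\mu}$. Hence

$$\|(y_+,z_+)-x_*\|\le Cr^{21/20}\le r_{i+1}.$$

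The calibration costs $n-\mu+2\le n$ evaluations, and step $i$ costs at most

$$((\mu+2)m+1)(4\lceil40\mu\kappa^i\rceil+1).$$

End the cycle after $j$ steps, where $j$ is the least integer with $\kappa^j\ge n/\ln n$. Summing the geometric series bounds the cost of the cycle by $n+C_\mu n/\ln n$. The cycle raises the error bound to the power $\kappa^j\ge n/\ln n$, which gives the stated order. □

To see that these orders are asymptotically sharp, we include a lower bound on the error of methods that receive the full vectors $F(x)$. It adapts the idea of perturbing $F$ by a polynomial that vanishes at all earlier points, which underlies the one-dimensional theorem of Brent, Winograd and Wolfe [4]. Here a method is any measurable rule, possibly randomized, that selects its evaluation points and approximations from the values seen so far.

**Theorem 5.** *Let $\rho=n^{1/(n-1)}$ and $0<\delta\le1/4$. There is $\theta\in(0,1)$ with the following property. For every method there is an entire map $F$, real on $\mathbb R^n$, such that*

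$$\|F(x)-x\|\le\delta\qquad(x\in\mathbb C^n,\ \|x\|\le1/\delta), \tag{5.4}$$

*and such that, with probability at least $1/2$,*

$$\|\hat x_t-x_*\|\ge\theta^{\rho^{t+1}}\qquad\text{for all }t\ge0.$$

*Here $x_*$ is the unique zero of $F$ in the real unit ball. It is simple, and $\|x_*\|\le\delta$.*

*Proof.* Let $\mathcal E$ be the convex set of real entire maps satisfying (5.4). For $F\in\mathcal E$, Cauchy's estimate gives $\|F'-I\|\le1/4$ on the unit ball. The assertions about $x_*$ then follow from the contraction principle.

Let $\mathcal H$ be the Hilbert space with orthonormal basis $x^\alpha/\sqrt{\alpha!}$. Take

$$F(x)=x+\epsilon\sum_\alpha g_\alpha\,x^\alpha/\sqrt{\alpha!},$$

with independent standard normal vectors $g_\alpha\in\mathbb R^n$. This map is almost surely entire. Fix $\epsilon>0$ so that $\Pr(F\in\mathcal E)\ge3/4$. By Fubini's theorem, it suffices to show for each deterministic method that, with probability at least $1/2$, $F$ lies in $\mathcal E$ and the error bounds hold.

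Let $x_1,x_2,\dots$ be the evaluation points. Choose measurably a nonzero affine function $\lambda_j$ that vanishes at the points $x_i$ with $j-n<i\le j$. Normalize it by $\max\{\|\nabla\lambda_j\|,|\lambda_j(0)|/2\}=1$. Put $\delta_j=\theta^{\rho^j}$ and

$$P_t=\lambda_t\lambda_{t-n}\lambda_{t-2n}\cdots,\qquad\pi_t=\delta_t\delta_{t-n}\delta_{t-2n}\cdots,$$

where the products run over positive indices. Then $P_t$ vanishes at $x_1,\dots,x_t$, and

$$\|P_t\|_{\mathcal H}\le\sqrt{t!}\,(2+\sqrt n)^t,\qquad\frac{\delta_{t+1}}{\pi_t}\le\theta^{\beta\rho^t},\qquad\beta=\rho-\frac1{1-\rho^{-n}}.$$

We have $\beta>0$, because $\rho^{n-1}(\rho-1)>n\ln n/(n-1)>1$.

Condition on the first $t$ values. The conditional law of $F$ is the same as if $x_1,\dots,x_t$ had been fixed in advance. Since $P_t$ is orthogonal in $\mathcal H$ to the evaluation functionals at these points, we may write

$$F=\tilde F+\epsilon gP_t/\|P_t\|_{\mathcal H},$$

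where $g$ is a standard normal vector independent of $\tilde F$.

Let $\lambda$ be an affine function with unit gradient $a$, determined by the first $t$ values. Fix $\tilde F$ and the component of $g$ orthogonal to $a$, and let $s=a^\top g$ vary. The values of $s$ with $F\in\mathcal E$ form an interval, on which

$$\frac{d}{ds}\lambda(x_*)=-\epsilon\,\frac{P_t(x_*)}{\|P_t\|_{\mathcal H}}\;a^\top F'(x_*)^{-1}a,\qquad a^\top F'(x_*)^{-1}a\ge\frac23.$$

If $P_t(x_*)=0$ for one $s$, the same point is the zero for every $s$. Hence $P_t(x_*)$ does not change sign, and $\lambda(x_*)$ is monotone in $s$. Since the density of $s$ is less than one,

$$\Pr\bigl(F\in\mathcal E,\ |P_t(x_*)|\ge\pi_t,\ |\lambda(x_*)|<\delta_{t+1}\bigr)\le\frac3\epsilon\sqrt{t!}\,(2+\sqrt n)^t\,\theta^{\beta\rho^t}. \tag{5.5}$$

Apply (5.5) to the first coordinate of $x-\hat x_t$, and to $\lambda_{t+1}$. If $\|\nabla\lambda_{t+1}\|<1$, then $|\lambda_{t+1}|\ge1$ on the unit ball, so the corresponding event is empty. For small $\theta$, the probabilities of all these events, summed over $t\ge0$, total at most $1/4$.

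With probability at least $1/2$, therefore, $F\in\mathcal E$ and none of these events occurs. Starting from $P_0=\pi_0=1$, induction on $t$ then gives $|\lambda_{t+1}(x_*)|\ge\delta_{t+1}$ and $\|\hat x_t-x_*\|\ge\delta_{t+1}$. □

## §6. Concluding Remarks

In two or more variables, local superlinear convergence does not require the length of the residual. Under (MC) with generic sampling vectors, or under (CC+), every rank-one update satisfying (SC) yields a Q-superlinear method that uses directions only. Under (CC), the same holds with periodic restarts. For bounded multiplicity, the best attainable logarithm of the order per evaluation is $(1+o(1))(\ln n)/n$, whether directions or full values are supplied.

We have not determined the best order for a fixed $n$, and we have not optimized the constants, which grow quickly with $\mu$. Theorem 1 tolerates errors of size $R^\mu$ in the directions, but a full analysis in finite precision remains to be done.
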